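# A DUAL GAP FUNCTION OF ARBITRARY SMOOTHNESS FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS UNDER CONSTANT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harms, Hoheisel and Kanzow reformulated generalized Nash equilibrium problems whose costs and constraints are convex in all variables as the unconstrained minimization of a dual gap function. Under the constant rank constraint qualification (CRCQ), its gradient is piecewise smooth. We ask whether the regularization can be chosen so that the pieces join smoothly, and we give an explicit one that does so. It is built from the constraints alone and evaluates each of them at a deviation and at its mirror image. The new dual gap function is again the difference of the optimal values of two strongly convex programs, and it recovers exactly the same equilibria. For $C^\infty$ data, it is $C^\infty$ near every point for which CRCQ holds at the solutions of these two programs, hence everywhere if the constraints are affine. Under the same condition, a variant for each integer $q\ge2$ is of class $C^{q,1}$ for $C^{q+2}$ data, and this order is exact. The price is flatter minima. The proofs rest on a higher-order smoothness theorem for parametric convex programs that needs neither linear independence nor strict complementarity.

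**Key Words:** Generalized Nash equilibrium, dual gap function, Nikaido-Isoda function, constant rank constraint qualification, clean intersection, optimal solution mapping.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the decisions of the rivals affect a player's feasible set as well as that player's cost; see [3] for a survey. Gap functions turn a GNEP into an optimization problem, which is usually nonsmooth.

Harms, Hoheisel and Kanzow [5] removed the first-order nonsmoothness for games whose costs and constraints are convex in all variables. Following [1, 4], they write the regularized Nikaido-Isoda gap function as a difference of two convex functions, add a quadratic term to both, and apply Toland-Singer duality [12, 15]. The resulting dual gap function has a Lipschitz gradient. Under CRCQ for two constraint systems, this gradient is piecewise smooth [5, Theorem 4.4]. It typically has kinks where an active set changes.

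It is remarked in [5] that the added quadratic term could be exchanged for another strongly convex function with little effect on the theory. This suggests a question which, to our knowledge, has not been considered:

*Can the regularization be chosen, independently of the costs, so that the dual gap function becomes twice or even infinitely differentiable and still recovers the same equilibria?*

Exchanging only the added term does not achieve this, even for a single bound constraint (Example 5.2). A barrier does not help either, since it keeps the solutions of the subproblems away from the boundary, where equilibria often lie.

Nevertheless, the answer is positive for sufficiently smooth data under the constraint qualifications used in [5]. We add a term of finite slope and infinite curvature at the boundary of each constraint. On its own, this term would move the equilibria. We therefore add a second copy, evaluated at the reflection of the deviation in the current strategy, which cancels the unwanted derivative. This copy is arranged to be singular only where no player deviates, so that no further constraint qualification is needed. The main results are Theorem 3.3 (exactness) and Theorem 4.2 (smoothness).

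Several earlier ideas are related. General regularizers for gap functions of variational inequalities appear in [16]. Sander et al. [11] use $p$-th powers with $1<p<2$ to obtain differentiable and sparse top-$k$ operators. Paulus et al. [8] prove higher finite orders of differentiability for such regularizations on the simplex and on transport polytopes. Gaining differentiability by flattening a map along its singular set is also the idea behind [7]. Our parametric result, Theorem 2.6, covers all polyhedra and all smooth convex constraint systems satisfying CRCQ, and it reaches infinite order. Without the additional term, the known conclusion under CRCQ is piecewise smoothness, see [9] and [5, Theorem 2.11]. Finally, smooth merit functions can also be obtained from the KKT system of a GNEP, cf. [2]. Those have the multipliers as additional variables, whereas ours has only as many variables as the game.

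Section 2 proves the parametric result. Section 3 constructs the dual gap function, Section 4 establishes its smoothness, and Section 5 shows by examples where the limits are.

Norms of vectors are Euclidean, $\delta_X$ is the indicator function of a set $X$, and $f^*$ is the conjugate of $f$. A map is $C^{r,1}$ if it is $C^r$ with locally Lipschitz $r$-th derivative. Throughout, we fix an order
$$q\in\{2,3,\dots\}\cup\{\infty\},$$
and *smooth* means $C^{q+2}$. For $q=\infty$, we put $1/q:=0$ and read $C^{q+2}$, $C^{q,1}$ and $C^{q-1,1}$ as $C^\infty$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Profiles, Clean Families, and a Matrix Estimate

Define the *profile* $\sigma:[0,\infty)\to\mathbb R$ by $\sigma(0)=0$ and
$$\sigma'(t)=\frac{t^{1/q}}{1+t^{1/q}}\quad(q<\infty),\qquad \sigma'(t)=\frac1{\log(\mathrm e+1/t)}\quad(q=\infty). \tag{1}$$
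Then $\sigma'$ increases from $\sigma'(0)=0$ to $1$. Hence $c\mapsto\sigma(\|c\|)$ is convex and $C^1$ on any Euclidean space, with gradient of norm less than one. Direct differentiation gives, for $0<t\le1$ and $p\ge1$,
$$|\sigma^{(p)}(t)|\le C_p\,t^{1+1/q-p},\qquad
\min\Big\{\sigma''(t),\frac{\sigma'(t)}t\Big\}\ge
\begin{cases}t^{1/q-1}/(4q),&q<\infty,\\[2pt] 1/\big(4t\log^2(\mathrm e+1/t)\big),&q=\infty.\end{cases} \tag{2}$$

To treat both cases together, we introduce two exponents:
$$\gamma:=\frac1{q-1},\ \ \delta:=0\quad(q<\infty);\qquad\qquad \gamma:=0,\ \ \delta\in(0,1)\text{ arbitrary}\quad(q=\infty). \tag{3}$$

**Lemma 2.1** *Let $M\ge0$, and let $c$ range over a Euclidean space, which is one-dimensional if $M>0$. For $\varepsilon>0$, put*
$$\rho:=(\|c\|^2+\varepsilon^2)^{1/2},\qquad \Psi_\varepsilon(c):=\sigma(\rho)+M\rho .$$
*Then $\Psi_\varepsilon$ is convex and $C^\infty$ with $\|\nabla\Psi_\varepsilon\|\le1+M$. Whenever $\rho\le1$, there is a weight $w=w(c,\varepsilon)\in(0,1]$ such that*
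$$\|c\|\le Cw,\qquad \nabla^2\Psi_\varepsilon(c)\succeq C^{-1}w^{\delta-1}I,\qquad \|D^p\Psi_\varepsilon(c)\|\le C_p\,w^{1-p-\gamma(p-2)}\quad(p\ge2).$$
*The constants do not depend on $(c,\varepsilon)$, and $w$ does not depend on $\delta$.*

**Proof.** The first assertions are clear. Since $\|\nabla\rho\|\le1$, we have
$$\nabla^2[\sigma(\rho)]=\sigma''(\rho)\nabla\rho\nabla\rho^T+\frac{\sigma'(\rho)}\rho\big(I-\nabla\rho\nabla\rho^T\big)\succeq\min\Big\{\sigma''(\rho),\frac{\sigma'(\rho)}\rho\Big\}I .$$
Homogeneity in $(c,\varepsilon)$ gives $\|D^p\rho\|\le C_p\rho^{1-p}$. With (2) and the chain rule, this yields $\|D^p[\sigma(\rho)]\|\le C_p\rho^{1+1/q-p}$. For $q=\infty$, all claims now follow with $w:=\rho$.

For $q<\infty$, define $w$ by $1/w:=\rho^{1/q-1}+M\varepsilon^2\rho^{-3}$. In one dimension, $\rho''=\varepsilon^2\rho^{-3}$, and hence $|\rho^{(p)}|\le C_p\varepsilon^2\rho^{-1-p}$ for $p\ge2$. Therefore
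$$\nabla^2\Psi_\varepsilon\succeq C^{-1}w^{-1}I,\qquad\|D^p\Psi_\varepsilon\|\le C_p\,w^{-1}\rho^{2-p}.$$
Finally, $\rho/(1+M)\le w\le\rho^{1-1/q}\le1$. In particular, $\rho\ge w^{1+\gamma}$, which gives the last estimate. □

Recall from [6] that CRCQ holds for a system $b_k(u)\le0$ at a feasible point $\bar u$ if the gradients of each subset of the constraints active at $\bar u$ have constant rank near $\bar u$. We need a version for vector-valued maps, based on the classical notion of clean intersection.

**Definition 2.2** *A finite family of smooth maps $c_k:\mathbb R^m\to\mathbb R^{m_k}$ is* clean *at $\bar u$ if the following holds for every subfamily $c_S=(c_k)_{k\in S}$ with $c_S(\bar u)=0$: the set $Z_S:=\{u\mid c_S(u)=0\}$ is a smooth submanifold near $\bar u$, and its tangent space at $\bar u$ is $\ker Dc_S(\bar u)$.*

By the constant rank theorem, constraints that satisfy CRCQ at $\bar u$ form a clean family at $\bar u$.

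**Lemma 2.3** *(a) Let $c_1,\dots,c_s$ vanish at $\bar u$ and be clean there. Then there are smooth local coordinates $t$ centered at $\bar u$ and integers $0\le r_1\le\dots\le r_s\le m$ with the following property. For each $k$, write $c_{[k]}:=(c_1,\dots,c_k)$ and $t=(t',t'')$ with $t'=(t_1,\dots,t_{r_k})$. Near $t=0$, the map $c_{[k]}$ vanishes exactly where $t'=0$, and*
$$\|t'\|\le C\|c_{[k]}(t)\|,\qquad \|\xi'\|\le C\|D_{t'}c_{[k]}(t)\,\xi'\|\quad\forall\xi'\in\mathbb R^{r_k}.$$
*Moreover, each partial derivative of $c_{[k]}$ of order at most $q+1$ that involves only $t''$ is $O(\|t'\|)$.*

*(b) Let the scalar functions $b_k$ $(k\in I_0)$ be clean at a point $\bar u$ of $\mathcal F:=\{u\mid b_k(u)\le0\ (k\in I_0)\}$. Then $\operatorname{dist}(u,\mathcal F)\le C\sum_{k\in I_0}\max\{b_k(u),0\}$ for all $u$ near $\bar u$.*

**Proof.** (a) The zero sets of the $c_{[k]}$ are nested submanifolds. Straighten the largest one, then the next one inside it, and so on, extending each change of coordinates as a product with the identity. This gives the coordinates. Cleanness means that $D_{t'}c_{[k]}(0)$ is injective. The two inequalities follow by continuity and from
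$$c_{[k]}(t)=\Big(\int_0^1D_{t'}c_{[k]}(\lambda t',t'')\,d\lambda\Big)t' .$$
The partial derivatives in the last assertion are $C^1$ and vanish for $t'=0$.

(b) We may discard the constraints that are inactive at $\bar u$. By (a), there is $L\ge1$ such that, near $\bar u$, each $b_k$ is $L$-Lipschitz and $\operatorname{dist}(u,Z_S)\le L\max_{k\in S}|b_k(u)|$ for all nonempty $S$. Let $\eta:=\max_kb_k(u)>0$. The sets
$$S_i:=\{k\mid b_k(u)\ge-L^{2i}\eta\}\qquad(i=0,1,\dots)$$
increase, so $S_i=S_{i+1}$ for some $i\le|I_0|$. A nearest point $u'$ to $u$ in $Z_{S_i}$ satisfies $\|u'-u\|\le L^{2i+1}\eta$. For $k\notin S_i=S_{i+1}$, we get $b_k(u')\le b_k(u)+L^{2i+2}\eta<0$. Hence $u'\in\mathcal F$. □

The next estimate is a relative of the bounds for weighted least squares problems in [13, 14]. Its point is that the *minimum* of the two weights appears, rather than their geometric mean.

**Lemma 2.4** *Let $0<\omega_1\le\dots\le\omega_m\le1$ and $0\le\delta<1$. Let $A$ be a symmetric $m\times m$ matrix with*
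$$A\succeq L^{-1}\operatorname{diag}(\omega_j^{\delta-1}),\qquad|A_{ij}|\le\frac L{\max\{\omega_i,\omega_j\}} .$$
*Then $|(A^{-1})_{ij}|\le C\min\{\omega_i,\omega_j\}^{1-m\delta}$, where $C$ depends only on $L$ and $m$.*

**Proof.** Let $A\xi=b$ with $\|b\|\le1$. We show $|\xi_j|\le C\omega_j^{1-(m-j+1)\delta}$ by downward induction on $j$. Suppose that this holds for all indices larger than $j$, and put $\vartheta:=(m-j)\delta$. For $i\le j$,
$$\Big|\sum_{l\le j}A_{il}\xi_l\Big|\le1+\sum_{l>j}|A_{il}|\,|\xi_l|\le1+C\sum_{l>j}\omega_l^{-\vartheta}\le C\omega_j^{-\vartheta}.$$
The leading $j\times j$ submatrix of $A$ dominates $L^{-1}\omega_j^{\delta-1}I$. Hence $|\xi_j|\le C\omega_j^{1-\delta-\vartheta}$, which completes the induction. Now take for $b$ the unit vectors and use the symmetry of $A^{-1}$. □

### 2.2 A Higher-Order Smoothness Result for a Parametric NLP

For a parameter $v\in\mathbb R^n$ and a fixed $\tau>0$, consider the problem
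$$\min_{u\in\mathbb R^m}\ \phi(u,v)+\tau\sum_{k\in I}\big[b_k(u)+\sigma(\|c_k(u)\|)\big]\quad\text{s.t.}\quad b_k(u)\le0\quad(k\in I_0). \tag{4}$$

**Assumption 2.5**

*(a) The function $\phi$ is smooth, and $\nabla^2_{uu}\phi\succeq\beta I$ for some $\beta>0$.*

*(b) The index set $I$ is finite. For $k\in I$, we have $c_k=(b_k,L_k)$, where $b_k:\mathbb R^m\to\mathbb R$ is convex and smooth, and $L_k$ is an affine map, which may be absent.*

*(c) We have $I_0\subseteq I$ and $c_k=b_k$ for $k\in I_0$, and the feasible set $\mathcal F$ of (4) is nonempty.*

The function $(b,L)\mapsto b+\sigma(\|(b,L)\|)$ is convex, $C^1$, and nondecreasing in $b$. Hence each bracket in (4) is convex and $C^1$ in $u$, and (4) has a unique solution $u^*(v)$. Comparing the optimality conditions for two parameters gives
$$\beta\|u^*(v)-u^*(\bar v)\|\le\|\nabla_u\phi(u^*(\bar v),v)-\nabla_u\phi(u^*(\bar v),\bar v)\|,$$
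so $u^*$ is continuous.

**Theorem 2.6** *Let Assumption 2.5 hold, and let the family $(c_k)_{k\in I}$ be clean at $\bar u:=u^*(\bar v)$. Then $u^*$ is of class $C^{q-1,1}$ near $\bar v$.*

**Proof.** We approximate $u^*$ by smooth maps and bound their derivatives uniformly.

*Step 1: Exact penalization.* The objective of (4) is Lipschitz in $u$ near $\bar u$, uniformly for $v$ near $\bar v$. By Lemma 2.3 (b), there is therefore $M\ge0$ such that, for all $v$ near $\bar v$, the point $u^*(v)$ is a local minimizer of this objective plus $\tau M\sum_{k\in I_0}(b_k+|b_k|)$. By convexity, it is a global minimizer. Put $M_k:=M$ for $k\in I_0$ and $M_k:=0$ otherwise. Then $u^*(v)$ minimizes
$$F(u,v):=\phi(u,v)+\tau\sum_{k\in I}\big[(1+M_k)b_k(u)+\sigma(\|c_k(u)\|)+M_k\|c_k(u)\|\big].$$

*Step 2: Smoothing.* Let $\Psi_k$ be the function $\Psi_\varepsilon$ of Lemma 2.1 with the constant $M_k$, and put
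$$F_\varepsilon(u,v):=\phi(u,v)+\tau\sum_{k\in I}\big[(1+M_k)b_k(u)+\Psi_k(c_k(u))\big].$$
Since $\|\nabla\Psi_k\|\le1+M_k$, the matrix $\nabla^2b_k$ enters $\nabla^2_{uu}F_\varepsilon$ with a nonnegative coefficient. Consequently,
$$\nabla^2_{uu}F_\varepsilon\succeq\beta I+\tau\sum_{k\in I}Dc_k^T\,\nabla^2\Psi_k(c_k)\,Dc_k . \tag{5}$$
Thus $F_\varepsilon(\cdot,v)$ has a unique minimizer $u_\varepsilon(v)$, which is $C^{q+1}$ in $v$ by the implicit function theorem. From $0\le F_\varepsilon-F\le C\varepsilon$, we get $\|u_\varepsilon(v)-u^*(v)\|^2\le C\varepsilon$ for $v$ near $\bar v$.

It now suffices to prove the following claim: for each finite $\ell\le q$, the derivative $D^\ell u_\varepsilon(v)$ is bounded uniformly for $(v,\varepsilon)$ in a neighborhood of $(\bar v,0)$, $\varepsilon>0$, that does not depend on $\ell$. The theorem then follows from the Arzelà-Ascoli theorem. Below, constants are independent of $(v,\varepsilon)$, but may depend on $\ell$ and $\delta$.

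*Step 3: Coordinates and weights.* Call $k$ *active* if $c_k(\bar u)=0$. If $k$ is not active, the derivatives of $\Psi_k\circ c_k$ are bounded near $\bar u$, uniformly in $\varepsilon$. Hence
$$F_\varepsilon=\phi_\varepsilon+\tau\sum_{k\text{ active}}\Psi_k\circ c_k,$$
where $\phi_\varepsilon$ has uniformly bounded derivatives near $(\bar u,\bar v)$. For each of the finitely many orderings of the active indices, fix coordinates as in Lemma 2.3 (a). We take $(v,\varepsilon)$ so close to $(\bar v,0)$ that $u_\varepsilon(v)$ lies in all these charts and Lemma 2.1 applies to each active $c_k(u_\varepsilon(v))$.

Fix such a pair $(v,\varepsilon)$. Let $w_k$ be the corresponding weights, and number the active indices so that $w_1\le\dots\le w_s$. From now on, we use the coordinates $t$ belonging to this ordering, and all estimates refer to the point $t(v)$ that represents $u_\varepsilon(v)$. With $r_0:=0$, put
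$$\omega_j:=w_k\quad(r_{k-1}<j\le r_k),\qquad\omega_j:=1\quad(j>r_s).$$
The $\omega_j$ are nondecreasing, and $\omega_j\le w_k$ whenever $j\le r_k$.

For each $k$, Lemmas 2.3 and 2.1 give $\|t'\|\le C\|c_{[k]}\|\le Cw_k$. So every derivative of $c_{[k]}$ that involves only coordinates $t_j$ with $j>r_k$ is $O(w_k)$. We deduce that, for finite $p$ with $2\le p\le q+1$,
$$|\partial_{j_1}\cdots\partial_{j_p}(\Psi_k\circ c_k)|\le C\,w_k^{1-\mu-\gamma(p-2)},\qquad\mu:=\#\{a\mid j_a\le r_k\}. \tag{6}$$
Indeed, the chain rule gives one term for each partition of the $p$ differentiations into groups. If there are $p'$ groups, the term is $D^{p'}\Psi_k$ applied to the corresponding $p'$ derivatives of $c_k$. By Lemma 2.1, $\|D^{p'}\Psi_k\|\le Cw_k^{1-p'-\gamma(p-2)}$. All derivatives of $c_k$ are bounded, and at least $p'-\mu$ of them are $O(w_k)$. This proves (6).

*Step 4: The inverse Hessian.* Let $A:=\nabla^2_{tt}F_\varepsilon$. By (6) with $p=2$, the contribution of $k$ to $A_{ij}$ is $O(1/w_k)$ if $i,j\le r_k$, and it is bounded otherwise. Hence $|A_{ij}|\le C/\max\{\omega_i,\omega_j\}$.

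At a minimizer, the Hessian transforms as a bilinear form under changes of coordinates. Thus (5) and Lemma 2.1 give
$$C\,\xi^TA\xi\ge\|\xi\|^2+\sum_{k=1}^sw_k^{\delta-1}\|Dc_k\,\xi\|^2 .$$
On the other hand, Lemma 2.3 (a) and $\|D_{t''}c_{[k]}\|\le Cw_k$ imply
$$\sum_{j\le r_k}\xi_j^2\le C\big(\|Dc_{[k]}\,\xi\|^2+w_k^2\|\xi\|^2\big).$$
Multiply this by $w_k^{\delta-1}$, and use $w_k^{\delta-1}\le w_i^{\delta-1}$ for $i\le k$. Summing over $k$, we find $CA\succeq\operatorname{diag}(\omega_j^{\delta-1})$. Lemma 2.4 now yields
$$|(A^{-1})_{ij}|\le C\min\{\omega_i,\omega_j\}^{1-m\delta}. \tag{7}$$

*Step 5: Induction on the order.* Put $\vartheta_\ell:=\gamma(\ell-1)+(2\ell-1)m\delta$. We show that
$$\|D^\ell t_j(v)\|\le C\,\omega_j^{1-\vartheta_\ell}\quad(j=1,\dots,m)\qquad\text{whenever }\vartheta_\ell\le1. \tag{8}$$
Assume (8) for all orders below $\ell$; in particular, those derivatives are bounded. Differentiating the identity $\partial_iF_\varepsilon(t(v),v)=0$ exactly $\ell$ times with respect to $v$ gives
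$$\sum_jA_{ij}\,D^\ell t_j=-R_i .$$
The terms of $R_i$ that come from $\phi_\varepsilon$ are bounded. Up to constant factors, the remaining ones are of the form
$$\partial_i\partial_{j_1}\cdots\partial_{j_p}(\Psi_k\circ c_k)\ D^{\ell_1}t_{j_1}\otimes\dots\otimes D^{\ell_p}t_{j_p},\qquad p\ge2,\quad\ell_a\ge1,\quad\ell_1+\dots+\ell_p=\ell. \tag{9}$$
A factor with $j_a\le r_k$ is $O(w_k^{1-\vartheta_{\ell_a}})$, and the other factors are bounded. Furthermore,
$$\gamma(p-1)+\sum_{a=1}^p\vartheta_{\ell_a}=\gamma(\ell-1)+(2\ell-p)m\delta\le\vartheta_\ell-m\delta=:\vartheta\in[0,1].$$
Apply (6) with $p+1$ differentiations. If $i\le r_k$, then (9) has norm at most $Cw_k^{-\vartheta}\le C\omega_i^{-\vartheta}$. If $i>r_k$, its norm is at most $Cw_k^{1-\vartheta}\le C$. Hence $\|R_i\|\le C\omega_i^{-\vartheta}$, and (7) gives
$$\|D^\ell t_j\|\le C\sum_i\min\{\omega_i,\omega_j\}^{1-m\delta}\,\omega_i^{-\vartheta}\le C\,\omega_j^{1-\vartheta_\ell}.$$
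This proves (8).

If $q<\infty$, then $\vartheta_\ell\le1$ for all $\ell\le q$ by (3). If $q=\infty$, any given $\ell$ is covered by choosing $\delta=1/(2\ell m)$, and the neighborhood in Step 3 does not depend on $\delta$. As there are only finitely many charts, the claim of Step 2 follows. □

In particular, Theorem 2.6 applies with $I=I_0$ whenever CRCQ holds at $\bar u$. For $\phi(u,v)=\frac12\|u\|^2-v^Tu$ and $q=\infty$, it gives a $C^\infty$ substitute for the projection onto an arbitrary polyhedron. This map is onto, boundary included, since each feasible $u$ is an unconstrained stationary point for some $v$.

## 3 The Reflected Dual Gap Function

Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has the cost function $\theta_\nu$. We index the constraints $g_j$ of all players by one finite set $J$, and we write $\nu(j)$ for the player to whom $g_j$ belongs. A shared constraint occurs once for each player who has it. A point $\bar x$ is an *equilibrium* if each $\bar x^\nu$ solves
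$$\min_{x^\nu}\ \theta_\nu(x^\nu,\bar x^{-\nu})\quad\text{s.t.}\quad g_j(x^\nu,\bar x^{-\nu})\le0\quad(\nu(j)=\nu). \tag{10}$$

**Assumption 3.1** *The functions $\theta_\nu$ and $g_j$ are convex and smooth on $\mathbb R^n$, and the set $W:=\{x\mid g_j(x)\le0\ (j\in J)\}$ is nonempty.*

This is [5, Assumption 4.1] with $C^{q+2}$ in place of $C^2$. We evaluate each constraint at a deviation $z$ and at its mirror image $2x-z$:
$$a_j(x,z):=g_j\big(z^{\nu(j)},x^{-\nu(j)}\big),\qquad\hat a_j(x,z):=a_j(x,2x-z).$$
Both functions are convex in $(x,z)$ and equal $g_j(x)$ for $z=x$. The graph of the joint strategy mapping is
$$\operatorname{gph}\Omega=\{(x,z)\mid a_j(x,z)\le0\ (j\in J)\}.$$
Our regularizer is
$$K(x,z):=\sum_{j\in J}\Big[a_j+\sigma(|a_j|)+\hat a_j+\sigma\Big(\sqrt{\hat a_j^2+\|x-z\|^2}\Big)\Big], \tag{11}$$
where $a_j$ and $\hat a_j$ are evaluated at $(x,z)$. Its restriction to the diagonal is
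$$\kappa(x):=K(x,x)=2\sum_{j\in J}\big[g_j(x)+\sigma(|g_j(x)|)\big].$$

**Lemma 3.2** *Under Assumption 3.1, the function $K$ is convex and $C^1$. For all $x$ and $z$,*
$$\nabla_zK(x,x)=0,\qquad\nabla_xK(x,x)=\nabla\kappa(x),\qquad K(x,z)\ge\kappa(x).$$

**Proof.** The function $K$ is a sum of brackets of the type occurring in (4), so it is convex and $C^1$. The gradient of $\sigma(\|\cdot\|)$ at $(g_j(x),0)$ is $(s_j,0)$, where $s_j$ is the derivative of $\sigma(|\cdot|)$ at $g_j(x)$. Since $\nabla_z\hat a_j(x,x)=-\nabla_za_j(x,x)$, we get
$$\nabla_zK(x,x)=\sum_{j\in J}(1+s_j)\big(\nabla_za_j(x,x)+\nabla_z\hat a_j(x,x)\big)=0 .$$
The other two assertions follow from the chain rule and from convexity. □

Fix $\alpha>0$. For $\tau\ge0$, define
$$H_\tau(x,z):=\sum_{\nu=1}^N\theta_\nu(z^\nu,x^{-\nu})+\frac\alpha2\|x\|^2+\frac\alpha2\|x-z\|^2+\tau K(x,z)+\delta_{\operatorname{gph}\Omega}(x,z),$$
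$$f_\tau(x):=H_\tau(x,x),\qquad h_\tau(x):=\inf_zH_\tau(x,z).$$
On $W$, the difference $f_\tau-h_\tau$ is the Nikaido-Isoda gap function with the nonnegative regularization
$$\frac\alpha2\|x-z\|^2+\tau\big(K(x,z)-\kappa(x)\big).$$
The *reflected dual gap function* is $d_\tau:=h_\tau^*-f_\tau^*$, that is,
$$d_\tau(y)=\max_{(x,z)}\big[y^Tx-H_\tau(x,z)\big]-\max_x\big[y^Tx-H_\tau(x,x)\big]. \tag{12}$$
For $\tau=0$, this is the dual gap function $d_\alpha^*$ of [5], and $f_0-h_0$ coincides on $W$ with the primal gap function $V_\alpha$ used there.

The function $H_\tau$ is proper, lower semicontinuous, and strongly convex. Hence the two problems in (12) have unique solutions, which we denote by $(x^h(y),z^h(y))$ and $x^f(y)$. By [10, Proposition 12.60], both conjugates are differentiable with Lipschitz gradients, and
$$\nabla h_\tau^*=x^h,\qquad\nabla f_\tau^*=x^f. \tag{13}$$

We say that $d_\tau$ *recovers* $\bar x$ *from* $\bar y$ if $d_\tau(\bar y)=0$ and $\nabla f^*_\tau(\bar y)=\bar x$.

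**Theorem 3.3** *Let Assumption 3.1 hold, and let $\tau\ge0$. Then:*

*(a) $d_\tau\ge0$. Moreover, $d_\tau(y)=0$ if and only if $x^h(y)=z^h(y)$. In this case, $x^f(y)=x^h(y)$, and this point is an equilibrium.*

*(b) $d_\tau$ recovers $\bar x$ from $\bar y$ if and only if $d_0$ recovers $\bar x$ from $\bar y-\tau\nabla\kappa(\bar x)$. In particular, the set of recovered equilibria does not depend on $\tau$.*

*(c) Every equilibrium at which all problems (10) have KKT multipliers is recovered.*

**Proof.** The second problem in (12) is the restriction of the first one to the diagonal. Hence $d_\tau\ge0$, with equality if and only if the unique solution of the first problem lies on the diagonal. It then solves the second problem as well. Thus $d_\tau$ recovers $\bar x$ from $\bar y$ if and only if
$$(\bar y,0)\in\partial H_\tau(\bar x,\bar x)=\partial H_0(\bar x,\bar x)+\tau\big(\nabla\kappa(\bar x),0\big), \tag{14}$$
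where the equality comes from Lemma 3.2. This proves (b).

If (14) holds, then $z=\bar x$ minimizes $H_0(\bar x,\cdot)$. The term $\frac\alpha2\|\bar x-z\|^2$ has zero gradient at this point. By convexity, $z=\bar x$ therefore minimizes $\sum_\nu\theta_\nu(z^\nu,\bar x^{-\nu})$ subject to $a_j(\bar x,z)\le0$ $(j\in J)$. This problem separates into the problems (10), which completes the proof of (a).

For (c), let $\lambda_j$ be the multipliers. Add $\sum_j\lambda_j\nabla a_j(\bar x,\bar x)$ to the gradient of the smooth part of $H_0$ at $(\bar x,\bar x)$. The result lies in $\partial H_0(\bar x,\bar x)$, and its $z$-component vanishes by the KKT conditions. So (14) holds for some $\bar y$. □

For finite $q$, small values of $d_\tau$ also control the original primal gap.

**Proposition 3.4** *Let Assumption 3.1 hold with $q<\infty$, let $\tau>0$, and let $B\subseteq\mathbb R^n$ be bounded. Then*
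$$V_\alpha\big(x^f(y)\big)\le C\,d_\tau(y)^{2/(q+1)}\qquad\forall y\in B .$$

**Proof.** Let $x:=x^f(y)$ and $V:=V_\alpha(x)$, and let $z$ minimize $H_0(x,\cdot)$. Strong convexity in $z$ gives
$$\frac\alpha2\|z-x\|^2\le V\le\frac1{2\alpha}\sum_\nu\|\nabla_{x^\nu}\theta_\nu(x)\|^2,$$
so $x$, $z$ and $V$ stay bounded for $y\in B$. By (2), $\nabla K$ is Hölder continuous with exponent $1/q$ on bounded sets. Insert $(x,x+s(z-x))$ with $s\in[0,1]$ into the first problem of (12). The convexity of $H_0$ and $\nabla_zK(x,x)=0$ yield
$$d_\tau(y)\ge H_\tau(x,x)-H_\tau\big(x,x+s(z-x)\big)\ge sV-C\big(s\sqrt V\big)^{1+1/q}.$$
For $s=\lambda V^{(q-1)/2}$, the right-hand side equals $(\lambda-C\lambda^{1+1/q})V^{(q+1)/2}$. A sufficiently small constant $\lambda>0$ gives $s\le1$ and proves the assertion. □

## 4 Higher-Order Properties of the Dual Gap Function

The singularities of $K$ lie on the zero sets of the maps $a_j$ and
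$$\hat c_j(x,z):=\big(\hat a_j(x,z),\,x-z\big).$$
The next lemma shows that the maps $\hat c_j$ require no new constraint qualification.

**Lemma 4.1** *Let Assumption 3.1 hold, and let $(a_j)_{j\in J}$ be clean at $(\bar x,\bar z)$. If $\bar z=\bar x$, assume also that $(g_j)_{j\in J}$ is clean at $\bar x$. Then the family consisting of all $a_j$ and all $\hat c_j$ is clean at $(\bar x,\bar z)$.*

**Proof.** Consider a subfamily that vanishes at $(\bar x,\bar z)$. If it contains no $\hat c_j$, there is nothing to prove. Otherwise $\bar z=\bar x$. Let $S$ be the set of all $j$ for which $a_j$ or $\hat c_j$ occurs in the subfamily. Its common zero set is
$$\{(x,x)\mid g_j(x)=0\ (j\in S)\}.$$
By assumption, this is a submanifold near $(\bar x,\bar x)$, with tangent space
$$T:=\{(\xi,\xi)\mid\nabla g_j(\bar x)^T\xi=0\ (j\in S)\}.$$
Because of the component $x-z$, every vector in the kernel of the Jacobian of the subfamily has the form $(\xi,\xi)$. On such vectors, both $Da_j(\bar x,\bar x)$ and $D\hat a_j(\bar x,\bar x)$ take the value $\nabla g_j(\bar x)^T\xi$. Hence the kernel is $T$. □

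This explains the term $\|x-z\|^2$ under the root in (11). Without it, we would have to work with the hypersurfaces $a_j=0$ and $\hat a_j=0$. These are tangent at diagonal points where the gradient of $g_j$ with respect to its player's own variables vanishes. Such points occur already for the disk constraint of [5, Example 3.16].

We can now prove the main result.

**Theorem 4.2** *Let Assumption 3.1 hold, and let $\tau>0$ and $\bar y\in\mathbb R^n$. Suppose that CRCQ holds at $x^f(\bar y)$ for the constraints $g_j$ of $W$, and at $(x^h(\bar y),z^h(\bar y))$ for the constraints $a_j$ of $\operatorname{gph}\Omega$. Then $f_\tau^*$, $h_\tau^*$ and $d_\tau$ are of class $C^{q,1}$ near $\bar y$. In particular, they are $C^\infty$ near $\bar y$ if $q=\infty$. The conclusion remains true if the two families of constraints are merely clean at these points.*

**Proof.** It suffices to assume cleanness. The problem defining $x^f(y)$ is an instance of (4), with
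$$\phi(x,y)=\sum_\nu\theta_\nu(x)+\frac\alpha2\|x\|^2-y^Tx,\qquad I=I_0=J,\qquad c_j=g_j,$$
and with $2\tau$ in place of $\tau$. By Theorem 2.6, $x^f$ is $C^{q-1,1}$ near $\bar y$.

The problem defining $(x^h(y),z^h(y))$ is also an instance of (4). Here $u=(x,z)$ and
$$\phi(u,y)=\sum_\nu\theta_\nu(z^\nu,x^{-\nu})+\frac\alpha2\|x\|^2+\frac\alpha2\|x-z\|^2-y^Tx,$$
so that $\nabla^2_{uu}\phi\succeq\frac\alpha3I$. The maps $c_k$ are the $a_j$, which are the constraints, and the $\hat c_j$, which are not. If $z^h(\bar y)=x^h(\bar y)$, then this point equals $x^f(\bar y)$ by Theorem 3.3 (a), so the $g_j$ are clean there. Thus Lemma 4.1 applies in either case, and Theorem 2.6 shows that $(x^h,z^h)$ is $C^{q-1,1}$ near $\bar y$. The assertion follows from (13). □

Affine constraints always satisfy CRCQ, and they always admit KKT multipliers. This gives a global statement.

**Corollary 4.3** *Let the costs be convex and $C^\infty$ on $\mathbb R^n$, let the constraints be affine, and let $W\neq\emptyset$. For $q=\infty$ and any $\alpha,\tau>0$, the function $d_\tau$ is nonnegative and $C^\infty$ on $\mathbb R^n$. The set of equilibria is exactly the image of its zero set under the $C^\infty$ map $\nabla f_\tau^*$.*

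## 5 Examples

The first example shows that the order in Theorem 4.2 is exact, and it exhibits the price of smoothness.

**Example 5.1** Let $q<\infty$, $N=n=1$, $\theta_1=0$ and $g(x)=-x$. Then
$$K(x,z)=-2x+\sigma(|z|)+\sigma\big(\|(z-2x,\,x-z)\|\big).$$
Put $\eta:=y+2\tau$. For $\eta\ge0$, there is $\bar x\ge0$ with $\alpha\bar x+2\tau\sigma'(\bar x)=\eta$. Then (14) holds, so $d_\tau(y)=0$. For $\eta<0$, we have $f_\tau^*(y)=0$. Choosing $z=0$ and $x=-\lambda|\eta|^q$ with a small constant $\lambda>0$ gives
$$d_\tau(y)\ge\eta x-\alpha x^2-\tau\sigma\big(\sqrt5\,|x|\big)\ge C^{-1}|\eta|^{q+1}$$
for small $|\eta|$. Hence $d_\tau$ is not $C^{q+1}$. Conversely, every $C^{q,1}$ function that vanishes on a half-line is $O(|\eta|^{q+1})$ at its endpoint. So no function with this zero set and this smoothness has a better order of growth. ◊

The second example shows that the Nikaido-Isoda regularization itself has to be changed.

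**Example 5.2** Let $N=n=1$, $g(x)=-x$ and $\theta_1(x)=\lambda x$ with $\lambda>0$. Take $\tau=0$, but replace the term $\frac\alpha2x^2$ by an arbitrary strongly convex function $\chi:\mathbb R\to\mathbb R$. With $\bar x:=\lambda/\alpha$, the two convex functions become
$$f(x)=\chi(x)+\lambda x+\delta_{[0,\infty)}(x),\qquad h(x)=\chi(x)+\lambda x-\frac{\lambda^2}{2\alpha}+\frac\alpha2\min\{x-\bar x,0\}^2 .$$
For almost every $\lambda$, the monotone map $\partial\chi$ is differentiable at $\bar x$, with some derivative $s>0$. At $\bar y:=\lambda+\chi'(\bar x)$, the function $(f^*)'$ then has derivative $1/s$. The function $(h^*)'$ has right derivative $1/s$ and left derivative $1/(s+\alpha)$. Thus, whichever $\chi$ is chosen, $h^*-f^*$ fails to be twice differentiable for almost every $\lambda>0$. ◊

Finally, the Slater condition cannot replace cleanness in Theorem 2.6.

**Example 5.3** Let $q\ge3$. In (4), take $I=I_0=\{1,2\}$ and
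$$\phi(u,v)=\tfrac12\|u\|^2-v^Tu,\qquad b_1(u)=-u_2,\qquad b_2(u)=u_1^2-u_2 .$$
The Slater condition holds, but the constraints are not clean at the origin. For $v_2=-2\tau$, the objective is strictly increasing in $u_2$ on the feasible set, so the solution satisfies $u_2=u_1^2$. The remaining optimality condition reads
$$v_1=(1+2\tau)u_1+2u_1^3+2\tau u_1\sigma'(u_1^2).$$
Hence $u_1$ has derivative $1/(1+2\tau)$ at $v_1=0$. Since $\sigma'(u_1^2)/|u_1|\to\infty$ as $u_1\to0$, the remainder $u_1-v_1/(1+2\tau)$ is not $O(v_1^2)$. So the solution mapping is not even $C^{1,1}$. ◊

## 6 Final Remarks

For sufficiently smooth data, the two constant rank conditions that give a piecewise smooth gradient in [5] suffice for a dual gap function of any prescribed smoothness. The regularizer (11) is explicit, does not involve the costs, and may carry an arbitrarily small weight.

The construction does not recover the equilibria that the original dual gap function misses, and we make no claim that it removes non-optimal stationary points. Its Hessian can be singular at a solution, as in Example 5.1, so the gain in smoothness does not by itself give fast local convergence of Newton's method. Whether a low order such as $q=2$, where the Hessian is locally Lipschitz, pays off in regularized Newton methods remains to be tested. It is also open whether a similar explicit regularizer exists for semidefinite constraints.
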